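# Limits of quantile slicing in ultra-high-dimensional feature screening based on Jensen-Shannon divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening methods based on Jensen-Shannon (JS) divergence treat a continuous covariate by cutting it at quantiles, and their theory assumes a marginal density of at least $n^{-\rho}$. We determine how weak a signal any method of this kind can detect. The response is binary with fixed class probabilities, and $\log p=n^{\delta+o(1)}$ with $0\le\delta<1$. The class densities lie in a sufficiently large Hölder ball of order $\beta\ge1$ on $[0,1]$. At most $n$ covariates have JS divergence at least $n^{-\tau}$ before slicing, and the rest have divergence zero. For $\rho>0$ and $\bar\rho=\min\{\rho,\beta/(\beta+1)\}$, the critical exponent for procedures that use ranks or quantile levels is

$$\tau_{\rm rank}=\min\left\{1-\delta,\ \frac{4\beta-\bar\rho-2\max\{\beta\delta,\bar\rho\}}{4\beta+1}\right\}.$$

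Below it, a penalized JS index with unequal slices recovers the important covariates without knowledge of $\beta$ or $\rho$. Above it, every such procedure fails. The proof hides the signal in valleys of the density whose quantile positions are the zeros of a random walk. For $0<\rho<1/2$ we also find the critical exponent among all procedures. It is strictly larger exactly when $\rho>\beta\delta$.

**Keywords:** ultra-high-dimensional; Jensen-Shannon divergence; feature screening; quantile slicing; minimax lower bound

**Mathematics Subject Classification:** 62H30, 62G10, 62C20

## 1. Introduction

When covariates far outnumber observations, it is common to rank them one at a time and keep a short list. Fan and Lv [1] formulated the basic requirement, sure screening: the list should contain every important covariate with probability tending to one.

Many model-free indexes for a categorical response depend on a continuous covariate only through its ranks. Examples are the Kolmogorov filter [2], the mean-variance index [3] and dynamic slicing [4]. Ni and Fang [5] cut the covariate into $J$ slices at its sample quantiles and computed an information gain (IG-SIS). For a binary response, Jiang and Deng [6] used the JS divergence of the sliced class distributions (JS-SIS), and also divided it by $\log J$ (AJS-SIS). They assume that the sliced signal is at least of order $n^{-\tau}$ with $\tau<1/2$, and that the marginal density is at least of order $n^{-\rho}$. Their error bound has the form $CpJ\exp(-cn^{1-2\rho-2\tau}/J^2)$. When $\log p=n^\delta$, it is informative only if $\tau\le(1-2\rho-\delta)/2$.

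We ask how far this range can be extended by better slices or better indexes, and whether the density bound reflects a real difficulty. To compare different slicings on equal terms, we measure the signal before slicing. This calls for a smoothness assumption.

The closest results come from minimax testing. For Hölder densities, the critical squared $L^2$ distance is $n^{-4\beta/(4\beta+1)}$, both for one sample [7] and for two [8, 9]. Chhor and Carpentier [10] studied testing against a known density with small values. Gerber and Polyanskiy [11] found the goodness-of-fit rate for $\beta\le1$ in Hellinger distance, whose square is comparable to JS divergence. These results do not restrict the test to ranks. In scan problems, Arias-Castro et al. [12] showed that passing to ranks costs very little. In the present problem it can cost a power of $n$.

Under the conditions of Section 3, which include Hölder smoothness $\beta\ge1$, our contributions are as follows.

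(1) We prove a lower bound for all rank procedures. It remains valid if the true quantile level of every observation is supplied. For Lipschitz densities with no lower bound, none of these procedures can handle an unsliced signal with $\tau>1/2$.

(2) We attain the exponent of this bound with a JS index whose penalty counts the changes in slice size.

(3) For $0<\rho<1/2$, we find the critical exponent among all procedures, and hence the exact power of $n$ lost by ranks.

(4) We give a further limit for indexes such as JS-SIS when they use a prescribed number of slices of equal population probability.

Several ideas are borrowed. Perturbations with random signs go back to Ingster [7], and random placement of sparse signals is standard [13]. Hiding a bias at renewal times, and bounding a second moment through common renewals, is due to Harris and Keane [14]; see also [15]. Our construction realizes such a renewal set through the quantile transform of a smooth density. The index combines the optimization over slicings of [4] with penalties of the type used in [16].

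Section 2 defines the procedures, Section 3 states the results, Section 4 compares the exponents, and Section 5 concludes. The proofs are in the Appendix.

## 2. Feature screening method

### 2.1. Basic assumption

We observe $n$ independent copies $(x_{i1},\dots,x_{ip},y_i)$ of $(X_1,\dots,X_p,Y)$. Here $Y\in\{1,2\}$, and $\pi=\Pr(Y=1)\in(0,1)$ is fixed. Given $Y=r$, the covariate $X_j$ has density $g_{jr}$ on $[0,1]$. Its marginal density is $f_j=\pi g_{j1}+(1-\pi)g_{j2}$, with distribution function $F_j$. The dependence among covariates is arbitrary.

Logarithms are natural. The JS divergence and the set of important covariates are given by

$$\phi(x,y)=\frac x2\log\frac{2x}{x+y}+\frac y2\log\frac{2y}{x+y},\qquad e_j=\int_0^1\phi(g_{j1},g_{j2}),\qquad D=\{j:e_j>0\}.$$

### 2.2. Quantile-based procedures

A procedure returns a set $\hat D\subseteq\{1,\dots,p\}$ and may be randomized. It is *quantile-based* if it uses only the labels $y_i$ and the numbers $F_j(x_{ij})$. The functions $F_j$ themselves are not supplied.

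These numbers determine the ranks almost surely. The class therefore contains all rank procedures and all indexes based on sample or population quantile slices. It also allows any choice or combination of slice numbers computed from ranks and labels.

In [6] the cut points are described both as standard normal quantiles and as quantiles of the covariate, and the proof uses sample quantiles. Fixed normal cut points are not quantile-based in general. They are covered by Theorem 3.4(a) below.

### 2.3. Penalized JS index

Sort the observations by $x_{ij}$. A *slicing* $\mathcal S=(b_1,\dots,b_J)$ divides them into consecutive groups of positive sizes $b_1,\dots,b_J$. Let $N_{lr}$ be the number of class $r$ observations in slice $l$, and let $n_r$ be the size of class $r$. Define

$$\hat e_j(\mathcal S)=\sum_{l=1}^J\phi\left(\frac{N_{l1}}{n_1},\frac{N_{l2}}{n_2}\right),\qquad G_j(\mathcal S)=\frac{8n_1n_2}{n}\,\hat e_j(\mathcal S),$$

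with $G_j=0$ if $n_1n_2=0$. For equal slices, $\hat e_j$ is the JS-SIS index.

Let $k$ be the number of maximal runs of equal terms in $b_1,\dots,b_J$. Put $H=\sum_l1/b_l$ and $\ell=(k+\log p)\log^2n$. Our index and selected set are

$$T_j=\max_{\mathcal S}\left\{G_j(\mathcal S)-J-\sqrt{J\ell}-\ell-H\log n\right\},\qquad \hat D=\{j:T_j>0\}.\tag{2.1}$$

This procedure uses only ranks and labels, and it needs no model parameter. Since $G_j-H\log n$ is additive over slices, dynamic programming over the position, $J$ and $k$ computes $T_j$ in polynomial time.

## 3. Theoretical properties

Let $q=\lceil\beta\rceil-1$. The class $\mathcal C^\beta(L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,q$ are bounded by $L$, and whose $q$th derivative is Hölder with exponent $\beta-q$ and constant $L$. We use the following conditions, with all parameters fixed.

**(C1)** $p\to\infty$, $\log p=n^{\delta+o(1)}$ with $0\le\delta<1$, and $|D|\le n$.

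**(C2)** $g_{jr}\in\mathcal C^\beta(L)$ for all $j,r$, where $\beta\ge1$ and $L$ exceeds a sufficiently large constant $L_0(\beta)$.

**(C3)** $f_j\ge n^{-\rho}$ for all $j$, where $0<\rho\le\infty$. The value $\rho=\infty$ means that no lower bound is imposed.

**(C4)** $e_j\ge n^{-\tau}$ for all $j\in D$, where $\tau>0$.

Conditions (C1), (C3) and (C4) correspond to the dimension, density and signal conditions of [6]. Slicing cannot increase JS divergence, so (C4) asks less than the same bound after slicing. Condition (C2) is additional. Its requirement $L\ge L_0$ is used only in the lower bounds.

A procedure *succeeds* if $\Pr(\hat D=D)\to1$ uniformly over the distributions satisfying (C1)–(C4). It *fails* if, for every $\varepsilon>0$, there is a sequence of such distributions with $|D|=1$ along which

$$\Pr\left(D\subseteq\hat D,\ |\hat D|\le p^{1-\varepsilon}\right)\to0.$$

Define

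$$\bar\rho=\min\left\{\rho,\frac{\beta}{\beta+1}\right\},\qquad \Psi(z)=\frac{4\beta-\bar\rho-2\beta z}{4\beta+1},\qquad z_*=\frac{1+\bar\rho}{2\beta+1},$$

and the three exponents

$$\begin{aligned}
\tau_{\rm all}&=\min\{1-\delta,\ \Psi(\delta)\},\\
\tau_{\rm rank}&=\min\{1-\delta,\ \Psi(\max\{\delta,\bar\rho/\beta\})\},\\
\tau_{\rm eq}&=\Psi(\min\{\delta+\bar\rho,\ z_*\}).
\end{aligned}$$

### 3.1. Sure screening and ranking consistency

**Theorem 3.1.** *Under (C1)–(C4), if $\tau<\tau_{\rm rank}$, then uniformly over the model,*

$$\Pr\left(\min_{j\in D}T_j>0>\max_{j\notin D}T_j\right)\to1.$$

*In particular, procedure (2.1) succeeds.*

### 3.2. Lower bound for quantile-based procedures

**Theorem 3.2.** *Under (C1)–(C4), if $\tau>\tau_{\rm rank}$, every quantile-based procedure fails, even if it knows $\pi,\beta,L,\rho$ and $\tau$.*

For $\beta=1$, $\rho\ge1/2$ and $\delta\le1/2$, the critical exponent is therefore exactly $1/2$. The obstruction is already present for a single covariate.

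**Corollary 3.3.** *Let $p=1$, assume (C2) and (C3), and consider testing $e_1=0$ against $e_1\ge n^{-\tau}$. If $0<\tau<(4\beta-3\bar\rho)/(4\beta+1)$, both worst-case errors of the rank test $T_1>0$ tend to zero. If $\tau>(4\beta-3\bar\rho)/(4\beta+1)$, the two worst-case errors of any quantile-based test sum to at least $1-o(1)$.*

The idea is as follows. A smooth density has room for about $n^{\bar\rho/\beta}$ valleys at height $n^{-\bar\rho}$. In these valleys a small difference between the class densities produces a comparatively large divergence. The quantile transform makes the marginal uniform, which erases the positions of the valleys. For the valleys to be hard to find again, two independent choices of their positions should rarely coincide. Smoothness, however, forces most neighboring valleys to be close in probability mass. The zeros of a random walk have both properties.

### 3.3. Comparison with other procedures

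**Theorem 3.4.** *Assume (C1)–(C4).*

*(a) If $\tau>\tau_{\rm all}$, every procedure based on the observed data fails.*

*(b) If $\rho<1/2$ and $\tau<\tau_{\rm all}$, some procedure that uses the covariate values and the parameters $\pi,\beta,L,\rho,\tau$ succeeds.*

Consequently, for $0<\rho<1/2$,

$$\tau_{\rm all}-\tau_{\rm rank}=\frac{2\max\{\rho-\beta\delta,\,0\}}{4\beta+1}.$$

In this range, passing to ranks has the same effect on the exponent as adding $\exp(n^{\rho/\beta})$ irrelevant covariates.

**Theorem 3.5.** *Assume (C1)–(C4), and let $J=J_n\ge2$ be any deterministic sequence. Cut each covariate at its population quantiles of orders $l/J$. Suppose a procedure uses only the labels and slice memberships, and is unchanged when the slices of a covariate are renumbered. If $\tau>\tau_{\rm eq}$, the procedure fails.*

This applies to JS-SIS, AJS-SIS and IG-SIS with these cut points. We have $\tau_{\rm eq}<\tau_{\rm rank}$ whenever $0<\delta<z_*$ and $0<\rho<\beta/(\beta+1)$. We do not claim that $\tau_{\rm eq}$ is attained.

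## 4. Numerical comparison

Table 1 evaluates the formulas. The column $(1-2\rho-\delta)/2$ is the limit of the error bound in [6], which concerns the sliced signal and assumes no Hölder condition.

**Table 1.** Signal exponents. A larger exponent corresponds to a weaker signal.

| $\beta$ | $\rho$ | $\delta$ | $(1-2\rho-\delta)/2$ | $\tau_{\rm eq}$ | $\tau_{\rm rank}$ | $\tau_{\rm all}$ |
|---|---|---|---|---|---|---|
| 1 | 1/5 | 1/10 | 0.250 | 0.640 | 0.680 | 0.720 |
| 1 | 1/3 | 1/6 | 0.083 | 0.556 | 0.600 | 0.667 |
| 2 | 2/5 | 1/10 | 0.050 | 0.720 | 0.756 | 0.800 |

## 5. Conclusions

Under (C1)–(C4), we found the exact signal exponent for quantile-based screening and attained it with a JS index. The density bound has a real cost, and for $\beta\delta<\rho<1/2$ part of that cost comes from the quantile transform itself. We have not determined the logarithmic factors at the boundary, the exponents for $\beta<1$, or the unrestricted exponent for $\rho\ge1/2$.

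## Appendix

Throughout, $n$ is large. Positive constants $c,C$ depend only on the fixed parameters, and asymptotic statements are uniform over the model. When discussing one covariate we omit $j$. Put

$$a=n^{-\bar\rho},\quad \sigma^2=\pi(1-\pi),\quad \xi=\frac{I\{Y=1\}-\pi}{\sigma},\quad u=g_1-g_2,\quad \Delta=\int\frac{u^2}{f},$$

with $0/0=0$. Then

$$g_1=f+(1-\pi)u,\qquad g_2=f-\pi u,\qquad E(\xi\mid X)=\sigma\frac{u(X)}{f(X)},\qquad |u|\le Cf.\tag{1}$$

The expansion

$$\phi(x,y)=\frac{x+y}{2}\sum_{i\ge1}\frac{1}{2i(2i-1)}\left(\frac{x-y}{x+y}\right)^{2i}\asymp\frac{(x-y)^2}{x+y}\tag{2}$$

gives the familiar comparison $e\asymp\Delta$ [17].

For $t>0$, let $\kappa(t)=(t+\bar\rho)/(2\beta)$. Direct calculation gives

$$2(1-t)-\kappa(t)-z=\frac{4\beta+1}{2\beta}\,(\Psi(z)-t).\tag{3}$$

Since $\bar\rho\le\beta/(\beta+1)$, we also have

$$\bar\rho/\beta\le z_*,\qquad \Psi(z_*)=1-z_*\ge\bar\rho,\qquad \Psi(z)\le1-z\iff z\le z_*.\tag{4}$$

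Besides the Chernoff and Hoeffding bounds, we use two inequalities from [18, Theorems 2.8.1 and 6.2.1].

- *Bernstein.* A sum of $J$ independent variables with bounded sub-exponential norms differs from its mean by more than $C(\sqrt{Js}+s)$ with probability at most $2e^{-s}$.
- *Hanson-Wright.* If the $\xi_i$ are independent, centered and uniformly bounded, and $\mathbf M$ has zero diagonal, then $\Pr(\sum\mathbf M_{ii'}\xi_i\xi_{i'}>\|\mathbf M\|_F\sqrt s+\|\mathbf M\|_{\rm op}s)\le2e^{-cs}$.

We begin with four lemmas.

**Lemma 1.** *Let $f\in\mathcal C^\beta(L)$ be non-negative, and let $u\in\mathcal C^\beta(2L)$.*

*(a) There is a partition of $[0,1]$ into at most $k_0=Ca^{-1/\beta}\log n$ intervals, on each of which $f+a$ varies by a factor of at most 6.*

*(b) There is a constant $c_0>0$ with the following property. If an interval $Q$ satisfies $U=\sup_Q|u|\ge|Q|^\beta$, then it contains an interval $Q'$ of length $c_0|Q|$ on which $u$ has one sign and $|u|\ge U/2$.*

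**Proof.** (a) Divide $[0,1]$ into $O(a^{-1/\beta})$ intervals, on each of which a Taylor polynomial $P$ of degree at most $q$ satisfies $|f-P|\le a/2$. Then

$$(f+a)/2\le P+a\le3(f+a)/2.$$

If $P$ is not constant, cut again wherever $P+a$ is an integer power of 2. Since $P+a\in[a/2,L+2]$, this adds $O(\log n)$ cuts per interval. On each piece $P+a$ varies by a factor of at most 2, which proves (a).

(b) It suffices to show that $u$ has Lipschitz constant at most $CU/|Q|$ on $Q$, and to take $Q'$ next to a maximizer of $|u|$. For $\beta=1$ this is immediate. For $\beta>1$, a Taylor polynomial $P$ satisfies $|u-P|\le C|Q|^\beta\le CU$ and $|u'-P'|\le CU/|Q|$. Equivalence of norms on polynomials of degree at most $q$ gives $|P'|\le C\sup_Q|P|/|Q|\le CU/|Q|$. ∎

For $\omega\in[\pi/2,(1+\pi)/2]$ and $v=\omega(1-\omega)$, define

$$\Phi_\omega(x)=8v\,\phi\left(\frac x\omega,\frac{1-x}{1-\omega}\right),\qquad G^\omega=\sum_lb_l\,\Phi_\omega(N_{l1}/b_l).$$

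By homogeneity of $\phi$, we have $G=G^\omega$ when $\omega=n_1/n$.

**Lemma 2.** *Fix a slicing and $\omega$. Suppose the labels are independent with $\Pr(y_i=1)=\pi_i$. Let $m_l$ and $R_l$ be the averages of $\pi_i-\omega$ and $(\pi_i-\omega)^2$ over slice $l$. Put*

$$A^\omega=\sum_l b_lm_l^2,\qquad R^\omega=\sum_l R_l,\qquad \mathcal E=\sqrt{Js}+s+H.$$

*For $s\ge1$, with probability at least $1-6e^{-s}$,*

$$cA^\omega-CR^\omega-C\mathcal E\le G^\omega-J\le CA^\omega+C\mathcal E.$$

**Proof.** By (2), uniformly for $\omega+x\in[0,1]$,

$$\Phi_\omega(\omega+x)\asymp x^2,\qquad \Phi_\omega(\omega+x)=x^2/v+c_\omega x^3+O(x^4),$$

where $c_\omega$ is bounded. We claim that, for $|m|,|r|\le1$ with $\omega+m+r\in[0,1]$,

$$cm^2-Cr^4\le\Phi_\omega(\omega+m+r)-\frac{2mr+r^2}{v}-c_\omega r^3\le Cm^2+Cr^4.\tag{5}$$

The middle expression equals $m^2/v+O(|m|^3+|m|r^2+r^4)$. Young's inequality for $|m|r^2$ gives the upper bound. It also gives the lower bound when $|m|\le\varepsilon_0$, for a small constant $\varepsilon_0$. If $|m|>\varepsilon_0$, the middle expression is at least $cm^2-C|r|$, and $C|r|\le c\varepsilon_0^2/2+C'r^4$. This proves (5).

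Apply (5) with $m=m_l$ and $r=r_l=(N_{l1}-EN_{l1})/b_l$, multiply by $b_l$, and sum. Hoeffding's inequality gives $|\sum b_lm_lr_l|\le C\sqrt{A^\omega s}$, except with probability $2e^{-s}$.

For either sign, the independent variables $Z_l^\pm=b_l(r_l^2/v+c_\omega r_l^3\pm Cr_l^4)$ satisfy $|Z_l^\pm|\le Cb_lr_l^2$. They therefore have bounded sub-exponential norms. Moreover,

$$b_lEr_l^2=v+(1-2\omega)m_l-R_l,\qquad b_l|Er_l^3|+b_lEr_l^4\le C/b_l.$$

Since $\sum|m_l|\le\sqrt{A^\omega H}$, it follows that

$$\sum_l EZ_l^\pm=J-R^\omega/v+O\big(\sqrt{A^\omega H}+H\big).$$

Apply Bernstein's inequality to both sums. Finally, bound $\sqrt{A^\omega s}+\sqrt{A^\omega H}$ by a small multiple of $A^\omega$ plus $C(s+H)$. ∎

**Lemma 3.** *Under $P_0$, let $Y,Z_1,\dots,Z_p$ be independent, with each $Z_j$ having law $\lambda$. Let $P_{j,\theta}$ be a probability law with density $1+\xi\theta(Z_j)$ with respect to $P_0$. Draw $\theta,\theta'$ independently from a finitely supported prior, and put*

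$$\Gamma=E\exp\left(n\int\theta\theta'\,d\lambda\right).$$

*For any procedure based on $n$ observations and any $d$, there are $j$ and $\theta$ such that*

$$P_{j,\theta}(j\in\hat D,\ |\hat D|\le d)\le\sqrt{\Gamma d/p}.$$

**Proof.** The likelihood ratio of the sample, averaged over the prior, has second moment $E(1+\int\theta\theta'd\lambda)^n\le\Gamma$ under $P_0$. Let $E_j=\{j\in\hat D,|\hat D|\le d\}$. By Cauchy-Schwarz, the prior mean of $P_{j,\theta}(E_j)$ is at most $\sqrt{\Gamma P_0(E_j)}$. Since $\sum_jP_0(E_j)\le d$, some $j$ has $P_0(E_j)\le d/p$. ∎

To prove failure, it is thus enough to find an admissible prior with $\log\Gamma=o(\log p)$. The next lemma supplies the marginal densities.

**Lemma 4.** *Let $w=a^{1/\beta}$ and $K=\lfloor1/(w\log^2n)\rfloor$. There are a random set $\mathcal Z=\{z_1<\dots<z_K\}$ of non-negative integers, taking finitely many values, and a density $f$ determined by $\mathcal Z$, with the following properties.*

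*(a) $f\ge a$ and $f\in\mathcal C^\beta(C_\beta)$, where $C_\beta$ depends only on $\beta$.*

*(b) $f=a$ on $K$ intervals of length $w$, called valleys. The function $F$ maps the $i$th valley affinely onto $[awz_i,\,aw(z_i+1)]$.*

*(c) If $\mathcal Z'$ is an independent copy, $\zeta\ge0$ and $\zeta\log n\to0$, then $E\exp(\zeta|\mathcal Z\cap\mathcal Z'|)\to1$.*

**Proof.** *The set.* Let $S$ be a simple random walk on the integers started at zero. Let $0=z_1<z_2<\cdots$ be the integers $m$ with $S_{2m}=0$. The gaps $\gamma_i=z_{i+1}-z_i$ satisfy [19, Chapter III]

$$\Pr(\gamma_i>m)=\Pr(S_{2m}=0)=\binom{2m}{m}4^{-m}\le(m+1)^{-1/2}.$$

Hence

$$E\sqrt{\min\{\gamma_i,n^2\}}\le\sum_{m=0}^{n^2-1}\frac{\sqrt{m+1}-\sqrt m}{\sqrt{m+1}}\le1+2\log n.$$

Since $K\le\sqrt n$, a union bound and Markov's inequality show that the event

$$\mathcal G=\Big\{\max_{i<K}\gamma_i\le n^2,\quad \sum_{i<K}\sqrt{\gamma_i}\le K\log^{3/2}n\Big\}$$

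has probability tending to one. Let $\mathcal Z$ have the law of $\{z_1,\dots,z_K\}$ given $\mathcal G$.

*The density.* Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral one. For an interval $I=[x_0,x_0+|I|]$, write $\chi_I(x)=\chi((x-x_0)/|I|)$.

Starting at zero, lay down $K$ valleys of length $w$. Put $d_i=\gamma_i-1$. If $d_i\ge1$, insert between valleys $i$ and $i+1$ an interval $I_i$ of length $wd_i^{1/(\beta+1)}$. Since $\beta\ge1$, the total length used is at most $wK(1+\log^{3/2}n)\le1/2$. Define

$$f=a+\sum_{i:\,d_i\ge1}a\big(d_i^{\beta/(\beta+1)}-1\big)\chi_{I_i}+b\,\chi_{[1/2,1]}.$$

The coefficient of $\chi_{I_i}$ lies between $0$ and $|I_i|^\beta$. The sum therefore has integral at most $\sum|I_i|^{\beta+1}\le1/4$, and some $b\in[0,2]$ makes $f$ a density.

Each bump has Hölder norm bounded in terms of $\beta$. The supports are disjoint, so a difference between two points involves at most two bumps. This proves (a). A valley has mass $aw$, and $I_i$ has mass $a|I_i|d_i^{\beta/(\beta+1)}=awd_i$. This proves (b).

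*The overlap.* For two independent unconditioned walks, let $N$ count the integers $0\le m\le n^3$ with $S_{2m}=S'_{2m}=0$. Put

$$\Lambda=\sum_{m=0}^{n^3}\Pr(S_{2m}=0)^2\le4\log n.$$

Summing over increasing $i$-tuples of common zeros and using the Markov property gives $E\binom Ni\le\Lambda^i$. On $\mathcal G$ we have $z_K\le n^3$. Therefore

$$0\le Ee^{\zeta|\mathcal Z\cap\mathcal Z'|}-1\le\frac{Ee^{\zeta N}-1}{\Pr(\mathcal G)^2}\le\frac{1}{\Pr(\mathcal G)^2}\sum_{i\ge1}\big((e^\zeta-1)\Lambda\big)^i\to0.\qquad∎$$

**Proof of Theorem 3.1.** Let $\Omega$ be the set of multiples of $1/n$ within $\sqrt{\log n/n}$ of $\pi$. Then $|\Omega|\le n$ and $\Pr(n_1/n\in\Omega)\to1$.

*Step 1: unimportant covariates.* Given the values of an unimportant covariate, the labels are independent with $\pi_i=\pi$. Thus $A^\omega\le\log n$ for $\omega\in\Omega$. There are at most $n^{2k}$ slicings with $k$ runs. Apply Lemma 2 with $s=\log p+(2k+3)\log n$ to every unimportant covariate, every slicing and every $\omega\in\Omega$. The total exceptional probability is at most $6/n$. Since $s=o(\ell)$ uniformly, all these covariates have $T_j<0$ with probability tending to one.

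*Step 2: scales.* Fix an important covariate, so that $\Delta\ge cn^{-\tau}$. Put $z=\max\{\delta,\bar\rho/\beta\}$, $\kappa=\kappa(\tau)$ and $h=n^{-\kappa}/\log n$. Then

$$z<1-\tau,\qquad \kappa+z<2(1-\tau),\qquad \kappa<\frac1{\beta+1}.\tag{6}$$

The first two inequalities follow from (4) and (3). For the third, note that $2\beta\kappa<\Psi(\bar\rho/\beta)+\bar\rho$. The right side increases with $\bar\rho$ and equals $2\beta/(\beta+1)$ at $\bar\rho=\beta/(\beta+1)$. From (6) and $\tau=2\beta\kappa-\bar\rho$, we obtain

$$nah\ge n^c,\qquad k_0+\frac1{nah^2}\le n^{1-\tau-c},\qquad \frac{h^{2\beta}}a=o(\Delta).\tag{7}$$

*Step 3: a good slicing.* For each interval $B$ of Lemma 1(a), let $W_B=\inf_Bf$. Discard $B$ if $W_B<a$. This can occur only when $\rho>\beta/(\beta+1)$. In that case $\tau<\beta/(\beta+1)$, so the discarded mass is at most $12a=o(n^{-\tau})$.

On each remaining interval, $W_B\le f\le12W_B$. Discard also those with $nW_B|B|<\log^2n$. Their total mass is at most $12k_0\log^2n/n=o(n^{-\tau})$. By (1), all discarded intervals together contribute $o(\Delta)$ to $\int u^2/f$.

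Divide each retained $B$ into $\lceil|B|/h\rceil$ equal cells of length $h_B$. Either $h_B=|B|\le h$ or $h/2\le h_B\le h$, so $nW_Bh_B\ge\log^2n$. Call a cell $Q$ *strong* if $U_Q=\sup_Q|u|\ge h^\beta$. The other cells contribute at most $h^{2\beta}/a$. Thus strong cells carry $(1-o(1))\Delta$.

Cut the observations in each retained $B$, from left to right, into full slices of size

$$b_B=\lfloor c_0nW_Bh_B/4\rfloor$$

and at most one smaller slice. The observations in each discarded interval, if any, form one slice. This slicing depends on the covariate values and the model, but not on the labels. It has $k\le2k_0$ runs.

Let $\pi_i=\Pr(Y=1\mid X=x_i)$. By Chernoff bounds, the following statements hold except with probability $O(n^{-3})$:

- Every retained $B$ contains at most $24nW_B|B|$ observations.
- For every strong cell $Q\subseteq B$, the interval $Q'$ of Lemma 1(b) contains at least $2b_B$ observations.
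- $\sum_i(\pi_i-\pi)^2\le n\Delta$.

The first two involve $O(n)$ fixed intervals with expected counts at least $c\log^2n$. The sum in the third has mean $n\sigma^4\Delta$.

On this event,

$$J\le C(h^{-1}+k_0),\qquad H\le C\Big(k_0+\frac1{nah^2}\Big),\qquad R^\pi\le k_0+\frac{Cn\Delta}{\log^2n}=o(n\Delta).\tag{8}$$

For the bound on $H$, an interval with $|B|\le h$ has $O(1)$ slices, and a longer retained interval has $b_B\ge cnah$.

Each $Q'$ contains a full slice. On that slice, $\pi_i-\pi$ has one sign and absolute value at least $cU_Q/W_B$. Its contribution to $A^\pi$ is at least

$$cb_BU_Q^2/W_B^2\ge c'n\int_Qu^2/f.$$

Summing over strong cells gives $A^\pi\ge cn\Delta$.

*Step 4: power.* For $\omega\in\Omega$, we have $A^\omega\ge A^\pi/2-\log n$ and $R^\omega\le2R^\pi+2\log n$. Also $\ell\le n^{z+o(1)}$, so (6)–(8) give

$$\sqrt{J\ell}+\ell+H\log n=o(n\Delta).$$

Condition on the covariate values and apply Lemma 2 with $s=4\log n$ to every $\omega\in\Omega$. Except with probability $O(n^{-3})$, we obtain $G^\omega-J\ge cn\Delta$ for all these $\omega$. Hence $T_j>0$ when $n_1/n\in\Omega$. A union bound over $|D|\le n$ covariates completes the proof. ∎

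**Proof of Theorems 3.2 and 3.4(a).** Fix a smooth nonzero $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\varphi(1-x)=-\varphi(x)$. In particular, $\int\varphi=0$.

By (4), $\tau>\tau_{\rm all}$ implies Case 1 or Case 2 below, and $\tau>\tau_{\rm rank}$ implies one of the three cases. In Cases 1 and 2 the marginal density is fixed and may be disclosed. Those cases therefore cover quantile-based procedures as well.

*Case 1: $\tau>1-\delta$.* Choose $t\in(1-\delta,\tau)$, and take $f=1$ and $u=n^{-t/2}\varphi$ in (1). Then $e\asymp n^{-t}$. Lemma 3 applies with $Z_j=X_j$ and $\theta=\sigma u$, and $\log\Gamma\le n^{1-t}=o(\log p)$.

*Construction for the other cases.* Suppose $z\le z_*$ and $\tau>\Psi(z)$. Choose $t\in(\Psi(z),\tau)$ and put $\kappa=\kappa(t)$. By (4), $t>\bar\rho$, so $\kappa>\bar\rho/\beta$.

Take $f$ from Lemma 4. Divide each valley into $M=\lceil wn^\kappa\rceil$ cells $Q$ of length $h=w/M\asymp n^{-\kappa}$. With independent uniform signs $s_Q$, set

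$$u=h^\beta\sum_Qs_Q\varphi_Q.$$

Since $|u|\le w^\beta=a$ and $\int u=0$, formula (1) defines two densities with marginal $f$. As in Lemma 4, their Hölder norms are bounded in terms of $\beta$. Also,

$$e\asymp Kw\,h^{2\beta}/a\asymp n^{-t}/\log^2n.$$

Thus (C2)–(C4) hold. Each cell has the same value of $\nu=\sigma^2\int_Qu^2/f$, and $\nu\le h^{2\beta+1}/a$. By (3),

$$\zeta:=M(n\nu)^2\le w\,\frac{n^2h^{4\beta+1}}{a^2}\le Cw\,n^{2(1-t)-\kappa}\le w\,n^{z-c}.\tag{9}$$

*Case 2: $\delta\le z_*$ and $\tau>\Psi(\delta)$.* Take $z=\delta$. Fix one realization of $f$ and use it as the marginal of every covariate. Apply Lemma 3 with $Z_j=X_j$ and $\theta=\sigma u/f$. Averaging over the signs gives

$$\Gamma=(\cosh n\nu)^{KM}\le e^{K\zeta}\le\exp(n^{\delta-c}).$$

Hence $\log\Gamma=o(\log p)$.

*Case 3: $\tau>\Psi(\bar\rho/\beta)$, for quantile-based procedures.* Take $z=\bar\rho/\beta$, so that (9) gives $\zeta\le n^{-c}$. Let the important covariate have the random marginal of Lemma 4, and let the other covariates be independent and uniform.

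The procedure sees $Z_j=F_j(X_j)$, which is uniform for every $j$ and every realization of $f$. Lemma 3 therefore applies with $\lambda$ uniform and $\theta=(\sigma u/f)\circ F^{-1}$.

Consider two independent draws. By Lemma 4(b), the images of two valleys either coincide or have disjoint interiors. When they coincide, so do the images of their $M$ cells, and on each such image $\theta$ and $\theta'$ agree up to an independent uniform sign. Given $\mathcal Z$ and $\mathcal Z'$, the integral $\int\theta\theta'$ is thus $\nu$ times a sum of $M|\mathcal Z\cap\mathcal Z'|$ independent signs. By Lemma 4(c),

$$1\le\Gamma=E(\cosh n\nu)^{M|\mathcal Z\cap\mathcal Z'|}\le Ee^{\zeta|\mathcal Z\cap\mathcal Z'|}\to1.\tag{10}$$

In each case, Lemma 3 with $d=p^{1-\varepsilon}$ proves failure. ∎

**Proof of Corollary 3.3.** The proof of Theorem 3.1 uses only an upper bound on $p$, so it applies with $p=1$ and $\delta=0$. For the converse, (10) shows that the averaged likelihood ratio has second moment tending to one. The total variation distance between the null law and the mixture of alternatives therefore tends to zero. ∎

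**Proof of Theorem 3.4(b).** Here $\bar\rho=\rho<1/2$. Put $\kappa=\kappa(\tau)$, $h=n^{-\kappa}/\log n$ and $s=(1+\log p)\log^2n$. By assumption and (3),

$$\delta<1-\tau,\qquad \kappa+\delta<2(1-\tau).\tag{11}$$

*The procedure.* From the first half of the sample, form a histogram $\hat f$ with $\lceil L/a\rceil$ equal bins. Drop the covariate if a bin is empty. Otherwise, group consecutive bins into the fewest blocks on which $\hat f$ varies by a factor of at most 192. Divide each block $B$ into $\lceil|B|/h\rceil$ equal cells, and each cell into $\lceil2/c_0\rceil$ equal slices $I$. Put $\hat p_I=\int_I\hat f$.

From the second half, form $\lceil\log^2n\rceil$ disjoint batches of equal size $m\asymp n/\log^2n$. Within a batch, let $\mathbf M_{ii'}=1/(m\hat p_I)$ if $i\ne i'$ and both observations lie in slice $I$. All other entries are zero. The batch votes for the covariate if

$$V:=\sum_{i,i'}\mathbf M_{ii'}\xi_i\xi_{i'}>\|\mathbf M\|_F\sqrt s+\|\mathbf M\|_{\rm op}s.\tag{12}$$

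Select the covariate if a majority of the batches vote for it.

*Unimportant covariates.* Condition on the first half and on the values of the covariate. The Hanson-Wright inequality bounds the probability of a vote by $2e^{-cs}$. The sum over batches and covariates tends to zero.

*Important covariates.* The density $f$ is $L$-Lipschitz, so it varies by a factor of at most 2 on each bin. Each bin has expected count at least $cna^2\ge n^c$. Hence $f/4\le\hat f\le4f$, except with probability $O(n^{-3})$. Condition on a first half with this property.

Group the bins according to the interval of Lemma 1(a) that contains their left endpoints. On each group, $\hat f$ varies by a factor of at most $16\cdot12=192$. The procedure therefore has at most $k_0$ blocks and $J\le C(h^{-1}+k_0)$ slices.

On each block, $f$ varies by a bounded factor. By Lemma 1(b), a cell $Q$ with $\sup_Q|u|\ge h^\beta$ contains a slice $I$ with $(\int_Iu)^2/\hat p_I\ge c\int_Qu^2/f$. The other cells contribute at most $h^{2\beta}/a=o(\Delta)$. Thus

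$$\Delta':=\sum_I\Big(\int_Iu\Big)^2\Big/\hat p_I\ge c\Delta.$$

The statistic $V/(m-1)$ is a U-statistic with kernel $\xi\xi'\sum_I\mathbf 1_I(x)\mathbf 1_I(x')/\hat p_I$. This kernel has mean $\sigma^2\Delta'$ and second moment at most $CJ$. Its conditional mean given one observation has second moment at most $C\Delta'$. Consequently,

$$EV=(m-1)\sigma^2\Delta'\ge n^{1-\tau-o(1)},\qquad \operatorname{Var}V\le C(J+m\Delta'),\qquad E\|\mathbf M\|_F^2\le CJ.$$

We next bound the threshold in (12). First, $\rho/\beta+\delta<2(1-\tau)$. This follows from (11), because $\rho/\beta\le\kappa$ if $\tau\ge\rho$, and $\rho/\beta<1/2<1-\tau$ otherwise. Hence $Js\le n^{2(1-\tau)-c}$.

Second, every slice has probability at least $ca\min\{a,h\}$. Bounding the row sums of $\mathbf M$ by Chernoff's inequality gives

$$\|\mathbf M\|_{\rm op}\le n^{\max\{0,\,\rho+\kappa-1\}+o(1)}$$

with probability tending to one. If $\rho+\kappa>1$, then $\kappa>1/2>\rho$ and so $\tau>\rho$. In that case (11) gives $\rho+\kappa-1+\delta<1-\tau$. In all cases, $\|\mathbf M\|_{\rm op}s\le n^{1-\tau-c}$.

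By Markov's and Chebyshev's inequalities, each batch votes for the covariate with probability at least $3/4$. The batches are conditionally independent, so the majority is wrong with probability at most $e^{-c\log^2n}$. A union bound over $D$ completes the proof. ∎

**Proof of Theorem 3.5.** Choose $t\in(\tau_{\rm eq},\tau)$ and put $\kappa=\kappa(t)$. Then $t>\Psi(\delta+\bar\rho)$ and $t>1-z_*\ge\bar\rho$. The latter implies $t+\kappa>1$.

Take $f=a+2(1-a)\chi_{[1/2,1]}$. The cut points in $[0,1/2]$ are the multiples of $1/(aJ)$. For a width $h\asymp n^{-\kappa}$ chosen below, let $u=h^\beta\sum_Q\varphi_Q$, summed over the cells $Q=[(i-1)h,ih]\subseteq[0,1/2]$. Then $|u|\le a$ and $e\asymp n^{-t}$, so (C2)–(C4) hold. Let the other covariates be independent and uniform.

Suppose first that $1/(aJ)\ge n^{-\kappa}$. Choose $h\in[n^{-\kappa}/2,n^{-\kappa}]$ so that $1/(aJh)$ is an integer. Every cell then lies within one slice, so slice membership is independent of $Y$. Lemma 3 applies with $\Gamma=1$.

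Otherwise, choose $h\in[n^{-\kappa},3n^{-\kappa}]$ to be an even multiple of $1/(aJ)$. By antisymmetry of $\varphi$, the slices inside the cells form $m\le aJ/4$ pairs. On pair $l$, the conditional means of $\xi$ are $\pm\theta_l$, where $|\theta_l|\le h^\beta/a$. On all other slices the mean is zero.

For each pair, reserve $N=\lceil1/a\rceil$ pairs of slice numbers, all disjoint. This is possible because $2mN\le J$. Independently for each pair, move it to one of its $N$ reserved positions, chosen uniformly, and give it a uniform orientation. This renumbering does not affect the procedure.

Apply Lemma 3 to the renumbered memberships. Since $1/J\le ah$,

$$\frac{2n\theta_l^2}J\le r:=\frac{2nh^{2\beta}}{a^2J}\le Cn^{1-t-\kappa}\to0.$$

Therefore $\Gamma\le\{1+(\cosh r-1)/N\}^m\le\exp(mar^2)$. By (3),

$$\log\Gamma\le\frac{n^2h^{4\beta}}{a^2J}\le a\,\frac{n^2h^{4\beta+1}}{a^2}\le a\,n^{\delta+\bar\rho-c}=n^{\delta-c}=o(\log p).$$

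Hence the procedure fails. ∎
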